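# On the Retrieval Error of the Sparse Modern Hopfield Model: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the retrieval error theorem of Hu et al. (2023) for the sparse modern Hopfield model. The theorem asserts an explicit bound on the sparse retrieval error and a pointwise comparison with the dense error. We prove a stronger bound in a few lines, using only the fact that sparsemax subtracts a threshold. Our bound holds for every query and improves the standard dense bound by a factor of at least $M-1$, where $M$ is the number of memories. The pointwise comparison is false, so the theorem cannot be proved as printed: three unit vectors in the plane refute it. We show that the comparison does hold for the attention weights, and we give conditions under which it passes to the retrieved patterns. Finally, we recover well-separation and exponential memory capacity without the false assertion.

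## 1 Introduction

We give an elementary analysis of one retrieval step in the sparse modern Hopfield model.

A modern Hopfield model answers a query $\mathbf x\in\mathbb R^d$ with a weighted average of its memories $\boldsymbol\Xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_M)$. The dense model of Ramsauer et al. (2021) and the sparse model of Hu et al. (2023) use, respectively,
$$
\mathcal T_{\rm Dense}(\mathbf x)=\boldsymbol\Xi\,\mathrm{Softmax}(\beta\boldsymbol\Xi^{\mathsf T}\mathbf x),
\qquad
\mathcal T(\mathbf x)=\boldsymbol\Xi\,\mathrm{Sparsemax}(\beta\boldsymbol\Xi^{\mathsf T}\mathbf x).
$$
Here $\beta>0$, and sparsemax is the Euclidean projection onto the probability simplex.

The main guarantee for the sparse model is Theorem 2.2 of Hu et al. (2023). In the notation fixed below, it asserts that every query in the ball $S_\mu$ around $\boldsymbol\xi_\mu$ satisfies
$$
\|\mathcal T(\mathbf x)-\boldsymbol\xi_\mu\|\le\|\mathcal T_{\rm Dense}(\mathbf x)-\boldsymbol\xi_\mu\|, \tag{A}
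$$
$$
\|\mathcal T(\mathbf x)-\boldsymbol\xi_\mu\|\le m+\sqrt d\,m\beta\Big[\kappa\Big(\max_\nu\langle\boldsymbol\xi_\nu,\mathbf x\rangle-[\boldsymbol\Xi^{\mathsf T}\mathbf x]_{(\kappa)}\Big)+\frac1\beta\Big]. \tag{B}
$$
Its purpose is to improve on the dense bound of Ramsauer et al. (2021),
$$
\|\mathcal T_{\rm Dense}(\mathbf x)-\boldsymbol\xi_\mu\|\le 2m(M-1)e^{-\beta\widetilde\Delta_\mu}. \tag{D}
$$
There are two obstacles.

**(C1) The comparison fails.** Assertion (A) is false, even for memories of equal norm. Hence (D) does not transfer to the sparse model through (A).

**(C2) The explicit bound does not decay.** The right side of (B) is always at least $2m$, so (B) cannot take the place of (A).

This leaves the following question.

> Is there a direct argument that proves (B) and also shows that sparse retrieval improves on (D)?

**Contributions.**

- We answer the question with a single bound (Theorem 2.1). Its proof needs no sorting, no formula for the threshold, no convex duality and no reference to the dense dynamics.
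- We refute (A) (Proposition 2.1) and prove a corrected comparison (Theorem 2.2). Proposition 2.2 shows how little its conditions can be relaxed.
- We deduce the well-separation theorem of Hu et al. (2023) with zero error, and an exponential capacity bound with an explicit base.

**Organization.** Section 2 treats the retrieval error and contains the complete proof of the main bound. Section 3 treats capacity, and Section 4 concludes. Appendix A discusses related works and limitations. Appendix B contains the remaining proofs.

**Notations.** There are $M\ge2$ distinct memories. We put $m=\max_\nu\|\boldsymbol\xi_\nu\|$ and $R=\frac12\min_{\nu\ne\lambda}\|\boldsymbol\xi_\nu-\boldsymbol\xi_\lambda\|$, so that $R\le m$. The set $S_\mu$ is the closed ball of radius $R$ around $\boldsymbol\xi_\mu$. We write $[t]_+=\max\{t,0\}$, $\mathbf e_\mu$ for the $\mu$th basis vector, and $a_{(k)}$ for the $k$th largest entry of $\mathbf a$. For a query $\mathbf x$, let
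$$
\mathbf z=\beta\boldsymbol\Xi^{\mathsf T}\mathbf x,\qquad \mathbf p=\mathrm{Sparsemax}(\mathbf z),\qquad \mathbf q=\mathrm{Softmax}(\mathbf z),
$$
and let $\kappa$ be the number of nonzero entries of $\mathbf p$. The separation at $\mathbf x$ is $\widetilde\Delta_\mu=\min_{\nu\ne\mu}\langle\mathbf x,\boldsymbol\xi_\mu-\boldsymbol\xi_\nu\rangle$, and $\Delta_\mu$ is its value at $\mathbf x=\boldsymbol\xi_\mu$.

## 2 Retrieval Error of the Sparse Hopfield Model

We use one standard fact.

**Sparsemax as Thresholding** (Martins and Astudillo, 2016, Proposition 1). *The vector $\mathbf p$ is the unique probability vector of the form $p_\nu=[z_\nu-\tau]_+$ with $\tau\in\mathbb R$.*

Every coordinate satisfies $p_\mu\ge z_\mu-\tau$, with equality on the support. Therefore
$$
p_\mu-p_\nu\ \ge\ z_\mu-z_\nu\qquad\text{whenever }p_\nu>0. \tag{2.1}
$$

### 2.1 The Error Bound

**Theorem 2.1 (Retrieval Error).** *For every $\mathbf x\in\mathbb R^d$ and every $\mu$,*
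$$
\|\mathcal T(\mathbf x)-\boldsymbol\xi_\mu\|\ \le\ 2m\min\big\{1,\ [1-\beta\widetilde\Delta_\mu]_+\big\}. \tag{2.2}
$$
*The right side is at most that of (B), and at most $1/(M-1)$ times that of (D).*

*Proof.* By the triangle inequality,
$$
\|\mathcal T(\mathbf x)-\boldsymbol\xi_\mu\|=\Big\|\sum_{\nu\ne\mu}p_\nu(\boldsymbol\xi_\nu-\boldsymbol\xi_\mu)\Big\|\le2m(1-p_\mu)\le 2m. \tag{2.3}
$$
Either $p_\mu=1$, or some $\nu\ne\mu$ has $p_\nu>0$, in which case (2.1) gives $p_\mu\ge z_\mu-z_\nu\ge\beta\widetilde\Delta_\mu$. This proves (2.2). The right side of (B) is at least $m+\sqrt d\,m\ge2m$. The comparison with (D) is $[1-t]_+\le e^{-t}$. ∎

**Remark 2.1 (Dependence on Sparsity).** If $\widetilde\Delta_\mu\ge0$, then $\mu$ lies in the support of $\mathbf p$. Summing (2.1) over the other $\kappa-1$ support indices gives $\kappa p_\mu-1\ge(\kappa-1)\beta\widetilde\Delta_\mu$. Hence (2.3) yields
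$$
\|\mathcal T(\mathbf x)-\boldsymbol\xi_\mu\|\le2m\Big(1-\frac1\kappa\Big)[1-\beta\widetilde\Delta_\mu]_+ .
$$
Two antipodal memories attain equality.

### 2.2 Comparison with the Dense Model

Theorem 2.1 orders the two error *bounds*. The errors themselves need not be ordered.

**Proposition 2.1 (Counterexample).** *Let $\boldsymbol\xi_1=(1,0)$, $\boldsymbol\xi_2=(0,1)$ and $\boldsymbol\xi_3=(0,-1)$. For every $\beta\ge\frac12$, assertion (A) fails on a nonempty open subset of $S_1$.*

*Proof.* Here $R=1/\sqrt2$. Take $\mathbf x=(\frac12,\frac12)\in S_1$, so that $\mathbf z=\frac\beta2(1,1,-1)$. Then
$$
\mathbf p=\big(\tfrac12,\tfrac12,0\big),\qquad \mathbf q=\big(\tfrac{1-t}2,\tfrac{1-t}2,t\big),\qquad t=\frac1{1+2e^\beta}\in\big(0,\tfrac13\big).
$$
Consequently
$$
\|\mathcal T_{\rm Dense}(\mathbf x)-\boldsymbol\xi_1\|^2=\frac{(1+t)^2+(1-3t)^2}4=\frac12-t\Big(1-\frac{5t}2\Big)<\frac12=\|\mathcal T(\mathbf x)-\boldsymbol\xi_1\|^2 .
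$$
Both maps are continuous, so the strict inequality persists at nearby interior points of $S_1$. ∎

Intuitively, the small dense weight on $\boldsymbol\xi_3$ cancels part of the error caused by $\boldsymbol\xi_2$, and sparsemax discards that weight. The memories are not poorly stored: for $\beta>1$, each is retrieved exactly from a neighborhood of itself by (2.2).

**Remark 2.2 (The Gap in the Published Argument).** Appendix E.3 of Hu et al. (2023) truncates the softmax sum to $\kappa$ terms. It then uses $\|\mathbf a-\boldsymbol\xi\|-\|\mathbf b-\boldsymbol\xi\|\le\|\mathbf a\|-\|\mathbf b\|$, which fails, for instance, when $\mathbf a=\mathbf 0$ and $\mathbf b=\boldsymbol\xi\ne\mathbf 0$.

The comparison is valid for the weights, before $\boldsymbol\Xi$ is applied. We assume $\widetilde\Delta_\mu\ge0$. For memories of equal norm this holds throughout $S_\mu$, because a nearest memory then has the largest overlap.

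**Theorem 2.2 (Corrected Comparison).** *If $\widetilde\Delta_\mu\ge0$, then*
$$
p_\mu\ge q_\mu\qquad\text{and}\qquad\|\mathbf p-\mathbf e_\mu\|\le\|\mathbf q-\mathbf e_\mu\|. \tag{2.4}
$$
*Under the same assumption:*

1. *(A) holds if $\beta\widetilde\Delta_\mu\ge1$.*
2. *(A) holds if the memories are pairwise equidistant, for example orthonormal.*
3. *If $\Delta_\mu>0$, then (A) holds with its right side multiplied by $2m^2/\Delta_\mu$.*

*Proof Sketch.* By (2.1), no support coordinate of $\mathbf p-\mathbf q$ exceeds the $\mu$th. Summing and averaging this fact give (2.4). See Appendix B.1 for the full proof. ∎

The sign assumption cannot be dropped. For $d=1$, $(\xi_1,\xi_2)=(1,2)$ and $x=\beta=1$, the sparse error for $\mu=1$ equals $1$ and the dense error is smaller. The first two conditions also leave little room.

**Proposition 2.2 (Limits of the Comparison).**

1. *For every $g\in(0,1)$, there are three unit memories in the plane, a value of $\beta$, and an interior query of $S_1$ with $\beta\widetilde\Delta_1=g$ at which (A) fails.*
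2. *Let $M\ge3$ memories be independent and uniform on the sphere of radius $m$ in $\mathbb R^d$, with $d\ge2$. Almost surely, for all sufficiently large $\beta$, (A) fails on a nonempty open subset of some $S_\mu$.*

*Proof Sketch.* Both parts use the cancellation seen in Proposition 2.1. See Appendix B.2 for the full proof. ∎

## 3 Well-Separation and Memory Capacity

Hu et al. (2023) use their error theorem to decide when a memory is retrieved and how many memories can be stored. Theorem 2.1 answers both questions without (A).

By Cauchy–Schwarz,
$$
\widetilde\Delta_\mu\ge\Delta_\mu-2m\|\mathbf x-\boldsymbol\xi_\mu\|. \tag{3.1}
$$
The sparse error is therefore at most $2m\exp\{-\beta(\Delta_\mu-2m\|\mathbf x-\boldsymbol\xi_\mu\|)\}$. This proves their Corollary 3.1.2 and removes its factor $M-1$. Their Theorem 3.1 concludes $\mathcal T(\mathbf x)\in S_\mu$ from condition (3.2) below. That condition in fact gives zero error.

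**Corollary 3.1 (Well-Separation).** *We have $\mathcal T(\mathbf x)=\boldsymbol\xi_\mu$ in each of the following cases.*

1. *$\|\mathbf x-\boldsymbol\xi_\mu\|\le r$ and $\Delta_\mu\ge1/\beta+2mr$.*
2. *$\mathbf x\in S_\mu$ and*
$$
\Delta_\mu\ge m\|\mathbf x\|+2mR-[\boldsymbol\Xi^{\mathsf T}\mathbf x]_{(\kappa)}-\frac{R-m-m\sqrt d}{\kappa m\beta\sqrt d}. \tag{3.2}
$$

*Proof Sketch.* Each condition forces $\beta\widetilde\Delta_\mu\ge1$. See Appendix B.3 for the full proof. ∎

The first case is due to Santos et al. (2024, Proposition 2). As in their work, it reduces capacity to the separation of random points.

**Lemma 3.1 (Memory Capacity).** *Let $d\ge2$, $r>0$ and $\varepsilon\in(0,1)$. Suppose that*
$$
\gamma:=\frac1{\beta m^2}+\frac{2r}m<1,\qquad\text{and put}\qquad C:=\frac1{\gamma(2-\gamma)}>1 .
$$
*Draw $M\le2\sqrt\varepsilon\,C^{(d-1)/4}$ memories independently and uniformly from the sphere of radius $m$. With probability at least $1-\varepsilon$, every query within distance $r$ of a memory is mapped to that memory in one step.*

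*Proof Sketch.* Take a union bound over pairs of memories. See Appendix B.4 for the full proof. ∎

**Remark 3.1 (Comparison of Constants).** The base $C_0$ in Lemma 3.1 of Hu et al. (2023) is undefined as printed, since it involves the logarithm of a negative number. Their derivation imposes
$$
5C_0\Big\{1+\ln\frac{2(M-1)m}{R+\delta}\Big\}\le\beta m^2,
$$
where $\delta$ is the dense error minus the sparse error. Since $R+\delta\le3m$, the expression in braces exceeds $\frac12$, so $C_0<2\beta m^2/5$. In the nontrivial case $C_0>1$, the choice $r=1/(8\beta m)$ gives $\gamma<\frac12$ and
$$
C>\frac1{2\gamma}=\frac{2\beta m^2}5>C_0 .
$$
Our storage balls have radius $r$ rather than $R$. The closed balls of radius $R$ around a closest pair of memories are never disjoint.

## 4 Conclusion

The threshold inequality (2.1) yields a retrieval bound that implies (B), improves on (D), and suffices for well-separation and exponential capacity. It also shows that sparsemax is at least as close as softmax to selecting the best-matching memory. That advantage can be lost in pattern space, where dense errors may cancel.

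## References

- M. Blondel, A. F. T. Martins and V. Niculae. Learning with Fenchel–Young losses. *JMLR* 21, 2020.
- J. Y.-C. Hu, D. Yang, D. Wu, C. Xu, B.-Y. Chen and H. Liu. On sparse modern Hopfield model. *NeurIPS*, 2023. arXiv:2309.12673.
- K. Kim. Guidance ends when reading ends: Retrieval-gated attention guidance for diffusion models through a Hopfield lens. arXiv:2603.02531, 2026.
- K. Kim and B. Sim. PLADIS: Pushing the limits of attention in diffusion models at inference time by leveraging sparsity. arXiv:2503.07677, 2025.
- A. F. T. Martins and R. F. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016. arXiv:1602.02068.
- A. F. T. Martins, V. Niculae and D. McNamee. Sparse modern Hopfield networks. *NeurIPS Workshop on Associative Memory and Hopfield Networks*, 2023.
- H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021. arXiv:2008.02217.
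- S. Santos, V. Niculae, D. McNamee and A. F. T. Martins. Sparse and structured Hopfield networks. *ICML*, 2024. arXiv:2402.13725.
- S. Santos, V. Niculae, D. McNamee and A. F. T. Martins. Hopfield–Fenchel–Young networks: A unified framework for associative memory retrieval. *JMLR* 26, 2025. arXiv:2411.08590.
- D. Wu, J. Y.-C. Hu, W. Li, B.-Y. Chen and H. Liu. STanHop: Sparse tandem Hopfield model for memory-enhanced time series prediction. *ICLR*, 2024. arXiv:2312.17346.

# Appendix

## A Related Works and Limitations

**Retrieval Error Bounds.** Hu et al. (2023) derive (B) from a coordinatewise estimate based on the sorted formula for sparsemax, and they obtain exponential decay through (A). Wu et al. (2024, Theorem 3.1) state corresponding results for the entmax family. Kim and Sim (2025) give another entmax bound, which also contains an additive term $m$. Assertion (A) is still quoted by Kim (2026, Theorem 1(i)). Proposition 2.1 refutes the sparsemax case of these versions of (A). We know of no earlier counterexample.

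**Exact Retrieval.** The closest work is that of Martins et al. (2023) and Santos et al. (2024, 2025). Using the margins of Fenchel–Young losses (Blondel et al., 2020), they show that $\beta\widetilde\Delta_\mu\ge1$ gives exact retrieval. Santos et al. also deduce exponential capacity and observe that (B) cannot certify zero error. Thus the zero-error case of (2.2), the first item of Theorem 2.2 and the strategy of Lemma 3.1 are theirs. Theorem 2.1 also covers queries below the margin, which is needed to obtain (B) and the improvement on (D) for all queries.

**Standard Ingredients.** Estimate (2.3) is the step that Ramsauer et al. (2021) use for softmax. Inequality (2.1) is the usual optimality condition for projection onto a simplex. Bounds on coordinate differences of softmax and sparsemax appear in Martins and Astudillo (2016, Proposition 2). The spherical cap estimate in Appendix B.4 is classical.

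### A.1 Limitations

We prove (B) in full, but (A) only in the corrected forms of Theorem 2.2. Its conditions are sufficient, and we do not classify all cases in which (A) holds. Lemma 3.1 is a lower bound and does not compare the true capacities of the two models.

We do not use or revisit the energy function. Its closed form (Hu et al., 2023, Theorem 2.1) already has a one-step proof: maximize the identity $\langle\mathbf u,\mathbf z\rangle-\frac12\|\mathbf u\|^2=\frac12\|\mathbf z\|^2-\frac12\|\mathbf u-\mathbf z\|^2$ over $\mathbf u$ in the simplex.

## B Proofs of Main Text

### B.1 Theorem 2.2

*Proof.* Let $p_\nu>0$. Since $z_\mu\ge z_\nu$, inequality (2.1) gives
$$
q_\mu-q_\nu=q_\mu\big(1-e^{z_\nu-z_\mu}\big)\le z_\mu-z_\nu\le p_\mu-p_\nu .
$$
Thus $p_\nu-q_\nu\le p_\mu-q_\mu$ on the support of $\mathbf p$. The left sides have a nonnegative sum over that support, so $p_\mu\ge q_\mu$. Averaging with weights $p_\nu$ instead gives $\langle\mathbf q-\mathbf p,\mathbf p-\mathbf e_\mu\rangle\ge0$. Hence
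$$
\|\mathbf q-\mathbf e_\mu\|^2\ge\|\mathbf q-\mathbf p\|^2+\|\mathbf p-\mathbf e_\mu\|^2,
$$
which proves (2.4).

*Item 1.* The sparse error is zero by (2.2).

*Item 2.* All pairwise distances equal $2R$. If $\sum_\nu w_\nu=0$, then
$$
\|\boldsymbol\Xi\mathbf w\|^2=-\frac12\sum_{\nu,\lambda}w_\nu w_\lambda\|\boldsymbol\xi_\nu-\boldsymbol\xi_\lambda\|^2=2R^2\|\mathbf w\|^2 .
$$
Apply this to $\mathbf p-\mathbf e_\mu$ and $\mathbf q-\mathbf e_\mu$, and use (2.4).

*Item 3.* By Cauchy–Schwarz and (2.4),
$$
m\|\mathcal T_{\rm Dense}(\mathbf x)-\boldsymbol\xi_\mu\|\ge\sum_{\nu\ne\mu}q_\nu\langle\boldsymbol\xi_\mu,\boldsymbol\xi_\mu-\boldsymbol\xi_\nu\rangle\ge(1-q_\mu)\Delta_\mu\ge(1-p_\mu)\Delta_\mu .
$$
Now apply (2.3). ∎

### B.2 Proposition 2.2

*Proof of part 1.* For small $\theta>0$, put $c=1-\cos\theta$ and $s=\sin\theta$. Take
$$
\boldsymbol\xi_1=(1,0),\quad\boldsymbol\xi_{2}=(\cos\theta,s),\quad\boldsymbol\xi_{3}=(\cos\theta,-s),\quad
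\beta=\frac{1+g}{2c},\quad\mathbf x=\Big(1,\ \frac{1-g}{1+g}\cdot\frac cs\Big).
$$
Since $R=\sin(\theta/2)$ and $c/s=\tan(\theta/2)$, the query is interior to $S_1$ for small $\theta$.

We have $z_1-z_2=g$ and $z_1-z_3=1$. Thus $\mathbf p=(\frac{1+g}2,\frac{1-g}2,0)$, and the sparse error is at least $s(1-g)/2$.

The dense error is at most $c+s(q_2-q_3)$. The vector $\mathbf q$ does not depend on $\theta$, and $q_2<\frac12$ gives
$$
q_2-q_3=q_2(1-e^{g-1})<\frac{1-g}2 .
$$
Since $c/s\to0$ as $\theta\to0$, the dense error is the smaller one for small $\theta$. ∎

*Proof of part 2.* Hyperplanes have measure zero on the sphere. So, almost surely,
$$
\langle\boldsymbol\xi_i-\boldsymbol\xi_j,\boldsymbol\xi_k\rangle\ne0\qquad\text{and}\qquad\langle\boldsymbol\xi_i+\boldsymbol\xi_j,\boldsymbol\xi_k-\boldsymbol\xi_l\rangle\ne0 \tag{B.1}
$$
whenever the indices in the expression are distinct.

Label a closest pair $\boldsymbol\xi_1,\boldsymbol\xi_2$, and let $\mathbf x\in S_1\cap S_2$ be its midpoint. For $\nu\ge3$,
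$$
\|\mathbf x-\boldsymbol\xi_\nu\|^2=\tfrac12\|\boldsymbol\xi_1-\boldsymbol\xi_\nu\|^2+\tfrac12\|\boldsymbol\xi_2-\boldsymbol\xi_\nu\|^2-R^2\ge3R^2 .
$$
The norms are equal, so exactly the first two memories have the largest overlap with $\mathbf x$. For large $\beta$ we get $\mathbf p=(\frac12,\frac12,0,\dots,0)$, and the sparse error is $R$ for both $\mu=1$ and $\mu=2$.

By (B.1), a unique memory has the next largest overlap. Call it $\boldsymbol\xi_3$. After exchanging the first two labels if necessary, $\langle\boldsymbol\xi_2-\boldsymbol\xi_1,\boldsymbol\xi_3\rangle<0$. As $\beta\to\infty$, we have $q_1=q_2$, $q_3\to0$, and $q_\nu=o(q_3)$ for $\nu>3$. Therefore
$$
\mathcal T_{\rm Dense}(\mathbf x)=\mathbf x+q_3(\boldsymbol\xi_3-\mathbf x)+o(q_3).
$$
Using $\langle\boldsymbol\xi_2-\boldsymbol\xi_1,\mathbf x\rangle=0$, we obtain
$$
\|\mathcal T_{\rm Dense}(\mathbf x)-\boldsymbol\xi_1\|^2=R^2+q_3\langle\boldsymbol\xi_2-\boldsymbol\xi_1,\boldsymbol\xi_3\rangle+o(q_3)<R^2
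$$
for all large $\beta$. For each such $\beta$, continuity extends the failure to an open subset of $S_1$. ∎

### B.3 Corollary 3.1

*Proof.* By (2.2), it suffices to show $\beta\widetilde\Delta_\mu\ge1$. In the first case this follows from (3.1).

In the second case, combine (3.1) and (3.2) with $R\le m$ and $\beta m\|\mathbf x\|\ge z_{(1)}$. This gives
$$
z_{(1)}-z_{(2)}\ \ge\ \beta\widetilde\Delta_\mu\ \ge\ z_{(1)}-z_{(\kappa)}+\frac1\kappa ,
$$
which is impossible for $\kappa\ge2$. Hence $\kappa=1$ and $\beta\widetilde\Delta_\mu\ge1$. ∎

### B.4 Lemma 3.1

*Proof.* Choose $\alpha\in(0,\pi/2)$ with $\cos\alpha=1-\gamma$, and put $\sigma=\sin\alpha=C^{-1/2}$. The angle between two memories has density proportional to $\sin^{d-2}\theta$ on $[0,\pi]$.

Substitute $\sin\theta=\sigma\sin\varphi$. Since $\cos\theta\ge\cos\varphi$, we have $d\theta/d\varphi\le\sigma$, and so
$$
\int_0^\alpha\sin^{d-2}\theta\,d\theta\le\sigma^{d-1}\int_0^{\pi/2}\sin^{d-2}\varphi\,d\varphi .
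$$
A given pair therefore has angle below $\alpha$ with probability at most $\sigma^{d-1}/2$. The probability that some pair does is at most $M^2\sigma^{d-1}/4\le\varepsilon$.

Outside this event, $\Delta_\mu\ge\gamma m^2=1/\beta+2mr$ for every $\mu$. The first case of Corollary 3.1 completes the proof. ∎
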